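# Price-Match Equilibria for Unrelated and Nearly Unrelated Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single-seller combinatorial auction can charge price-match equilibrium (PME) payments that are the same whether unrelated goods are sold together or apart, and nearly the same when the goods are nearly unrelated. The minimally artificial PME rule of Day and Lubin was reported to have the first property. We show that it does not: one unrelated item can multiply its revenue by an arbitrarily large factor. With three or more bidders, no PME rule that uses only coalition values has the property either. We then give an explicit rule that yields a PME for all monotone quasilinear valuations and is exactly additive over unrelated markets. Its prices are Lipschitz in the bids, with a constant exponential in the number of bidders but independent of the number of items. It charges VCG payments under gross substitutes and, when its one parameter is large enough, whenever VCG is in the core for every subset of the items. The rule treats bidders in a fixed order. A symmetric version keeps these properties, with continuity in place of the Lipschitz bound.

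## 1. Introduction

Two sets of goods are *unrelated* if every bidder values a package at the sum of her values for its two parts. Selling them in one combinatorial auction (CA) instead of two changes neither the efficient allocation nor the competition for any good, so one would like it to leave payments unchanged too. Vickrey-Clarke-Groves (VCG) payments are additive in this sense, but may lie outside the core. Minimum-revenue core-selecting (MRC) payments are not additive. This is the *unrelated-goods problem* of Beck (2013).

Day and Lubin (2025) offer a way forward. They price valid cuts of the winner determination problem as artificial items, and call the result a *price-match equilibrium* (PME) if the seller could lose any one bidder and still collect the same revenue at the same prices. Unlike minimum revenue, price matching survives when unrelated markets are combined. The difficulty is in selecting a PME. Day and Lubin select a *minimally artificial* one (MAP), and list additivity among its properties on the strength of an example.

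We show that MAP is not additive, even with two bidders who have gross-substitutes valuations. The obvious remedy is to find the unrelated parts of a market and price each separately. But then an arbitrarily small change to one bid can join two parts and halve the revenue. This leads to our question: *is there a PME rule that is additive over unrelated markets and nearly additive over nearly unrelated ones?*

With three or more bidders, such a rule cannot work from coalition values alone, as the nearest-Vickrey MRC rule does. We characterize all additive core-selecting rules of that kind. Each of them charges some bidder at least half her bid for an item that nobody else wants.

Working with cuts, we obtain a positive answer. Our *local-discount* (LD) rule lowers each bid by the surplus that the bidder earns on the part of the market which that bid concerns. It is given by a formula and never has to identify the unrelated parts. It always produces a PME and is exactly additive. Its prices satisfy a Lipschitz bound that is exponential in the number of bidders but does not depend on how many items or markets are combined. Table 1 compares it with the alternatives.

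**Table 1.** Properties of six payment rules. Continuity refers to bidder surplus.

| Rule | Always a PME | Additive | Continuous | VCG under gross substitutes |
|---|---|---|---|---|
| Pay-as-bid | no | yes | yes | no |
| VCG | no | yes | yes | yes |
| Nearest-Vickrey MRC | yes | no | yes | yes |
| The same, after splitting | yes | yes | no | yes |
| MAP | yes | no | not examined | no |
| LD | yes | yes | yes | yes |

Beck's example shows that an additive core-selecting rule cannot equal VCG every time VCG is in the core. With its parameter set high enough, LD equals VCG whenever VCG is in the core for every subset of the items. Among classes of markets closed under withdrawing items, this is the largest on which any core-selecting rule can equal VCG.

For a possible application, consider a regulator deciding whether to sell two spectrum bands in one sealed-bid auction. Under MRC or MAP, that decision can move large sums even if no bidder sees any connection between the bands. Under LD, its effect on prices is bounded by a multiple of the interaction that the bids express.

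## 2. Background and Related Literature

MRC payments are due to Day and Raghavan (2007), and the nearest-Vickrey selection to Day and Cramton (2012). Later proposals include the rules found by Bünz et al. (2022) and the leximin rule of Cheng et al. (2023). Erdil and Klemperer (2010) and Abhishek and Hajek (2012) study how core payments respond to small changes in bids. Here we require bounded sensitivity together with additivity, which no bidder-optimal rule can provide.

The closest work is Beck (2013), whose example we use as Day and Lubin (2025) report it, and Day and Lubin's own paper. Bünz et al. (2015) exploit separability of bidders' conflicts to speed up the computation of core payments. In cooperative game theory, Tijs and Brânzei (2002) construct additive core selections on particular cones of games, and Bloch and de Clippel (2010) determine when the core itself is additive. Theorem 1 treats the cone of all auction games. To our knowledge, no earlier core-selecting rule for general CAs has been shown to be additive, continuous, and equal to VCG under gross substitutes, even without the price-match requirement.

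Several of our ingredients are familiar. Bikhchandani and Ostroy (2002) support the core with personalized bundle prices, which Day and Lubin express as a cut. Subtracting one constant from all of a bidder's bids goes back to Bernheim and Whinston (1986). Ausubel and Milgrom (2002) and Hartline et al. (2016) adjust such constants to reach core outcomes. We replace the constant with a discount that depends on the bundle, using a penalized maximum similar to McShane's (1934) extension formula. Lahaie and Lubin (2025) use a different envelope of prices to elicit VCG payments in an iterative auction.

## 3. Model Preliminaries

A seller with zero reserve prices faces a fixed set $\mathcal I=\{1,\dots,I\}$ of $I\ge2$ bidders with quasilinear utility. A *market* $v$ consists of a finite item set $\mathcal J$ and monotone valuations $v_i:2^{\mathcal J}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Identical copies count as distinct items. We identify bids with values and use the XOR language. Until Section 7, every bidder bids on every bundle.

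A valuation has the *gross substitutes* property if, whenever $S$ is demanded and some item prices rise, some demanded bundle contains all items of $S$ whose prices did not change.

The longer proofs appear in Appendix A.

### 3.1. Winner Determination and the Core

For $\mathcal C\subseteq\mathcal I$ and $Z\subseteq\mathcal J$, let $w_v(\mathcal C,Z)$ be the maximum of $\sum_{i\in\mathcal C}v_i(S_i)$ over disjoint bundles $S_i\subseteq Z$. We write
$$w_v=w_v(\mathcal I,\mathcal J),\qquad w_v^{-i}(Z)=w_v(\mathcal I\setminus i,Z),\qquad \pi_i(v)=w_v-w_v^{-i}(\mathcal J).$$
Thus $\pi_i(v)$ is bidder $i$'s VCG surplus.

A *rule* assigns a surplus vector $s(v)$ to each market. At an efficient allocation $(S_i^*)$, bidder $i$ then pays $v_i(S_i^*)-s_i$. The vector $s$ is in the *core* if $s\ge0$ and
$$\sum_{i\in\mathcal D}s_i\le w_v-w_v(\mathcal I\setminus\mathcal D,\mathcal J)\qquad\forall\,\mathcal D\subseteq\mathcal I. \tag{1}$$
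A core point is *bidder-optimal* if no other core point dominates it, and *MRC* if it maximizes $\sum_i s_i$.

### 3.2. Cuts, Prices, and Equilibrium

We recall the definitions of Day and Lubin (2025). An *artificial Walrasian equilibrium* (AWE) is a Walrasian equilibrium of the auction obtained by adding valid cuts as items. Each bid requires as many copies of an artificial item as its coefficient in the cut, and the right-hand side is the supply. An equilibrium with no priced cuts is *natural* (NWE).

An AWE is a *PME* if, for each $i$, some feasible allocation without $i$ raises the same revenue at the same prices, with nobody charged more than her bid. A *MAP* outcome is a PME that minimizes the artificial charges summed over all bids. In particular, if a natural PME exists, every MAP outcome is natural. A *PME rule* always returns the surplus vector of a PME.

We will describe equilibria by their total bundle prices. A *price system* for $v$ is a profile $\phi$ of monotone functions with $0\le\phi_i\le v_i$. It is itself a market, so $w_\phi$ and $\pi_i(\phi)$ are defined. It leaves bidder $i$ the surplus $s_i=\max_S[v_i(S)-\phi_i(S)]$. For any efficient allocation,
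$$w_v=\sum_i\phi_i(S_i^*)+\sum_i\big[v_i(S_i^*)-\phi_i(S_i^*)\big]\le w_\phi+\sum_i s_i. \tag{2}$$

**Definition 1.** A price system $\phi$ *clears* $v$ if (2) is an equality. It *matches* if $\pi_i(\phi)=0$ for all $i$.

**Proposition 1.** *If $\phi$ clears $v$, then $s$ is in the core, and $\phi$ gives the bundle prices of an AWE at every efficient allocation. If $\phi$ also matches, that AWE is a PME.*

*Proof.* Let $x_{i,S}$ indicate that $i$ wins $S$. The cut $\sum_{i,S}\phi_i(S)x_{i,S}\le w_\phi$ is valid. Price it at one and the natural items at zero. Equality in (2) says that the cut is tight at $(S_i^*)$ and that each bidder demands $S_i^*$. The bound $w_v(\mathcal C,\mathcal J)\le w_\phi+\sum_{i\in\mathcal C}s_i$ gives (1). If $\pi_i(\phi)=0$, some allocation without $i$ raises $w_\phi$, and it respects the bids because $\phi\le v$. ∎

The nonnegative valid cuts that are tight at a given allocation form a rational polyhedral cone. Hence this cut can always be written as a nonnegative combination of integer artificial items.

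### 3.3. Unrelated Markets

For markets $v,v'$ on disjoint item sets $\mathcal J,\mathcal J'$, define the *joint market* by
$$(v\oplus v')_i(S)=v_i(S\cap\mathcal J)+v'_i(S\cap\mathcal J').$$
A market is *decomposable* if it has this form with both item sets nonempty.

**Definition 2.** A rule is *additive* if $s(v\oplus v')=s(v)+s(v')$ for all such $v,v'$. It is *continuous* if $s$ is continuous in the valuations for each item set.

Efficient allocations of a joint market are pairs of efficient allocations of its parts. An additive rule therefore also has additive payments.

## 4. The Unrelated-Goods Problem under Price Matching

### 4.1. Motivation and examples

In the examples, winning bids are bold, and an unlisted bundle is worth the best listed bid it contains. We begin with Beck's example, which is Example 4 of Day and Lubin.

**Example 1.**
First market: $\boldsymbol{b_1(A)=10}$; $\boldsymbol{b_2(B)=10}$; $b_3(AB)=10$.
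Second market: $\boldsymbol{b_1(C)=11}$; $b_2(C)=10$.

Every core outcome raises at least 10 in each market. In the joint market, the VCG payments $(10,0,0)$ are in the core, so every bidder-optimal rule raises only 10.

Splitting the joint market before applying MRC restores the revenue of 20. But suppose bidder 1 adds any $\epsilon>0$ to her value for the bundles containing $AC$. The market is no longer decomposable. Its VCG surplus $(11+\epsilon,10,0)$ satisfies (1), and revenue is 10 again.

MAP handles the unperturbed Example 1 correctly. The next example shows that it can fail in the opposite direction.

**Example 2.**
First market, with two copies of $A$: $b_1(A)=10$; $\boldsymbol{b_1(2A)=20}$; $b_2(A)=5$; $b_2(2A)=6$.
Second market: $\boldsymbol{b_2(C)=4}$.

Every PME of the first market raises exactly 6, since the core requires at least 6 and bidder 2 can match no more. Every PME of the second raises 0.

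In the joint market, $p_A=5$ and $p_C=0$ form an NWE with revenue 10. It is a PME: without bidder 1, bidder 2 can take everything for her bid of $6+4$, and without bidder 2 the revenue is unchanged. So every MAP outcome is natural. Natural prices must charge at least 5 for each copy of $A$, or bidder 2 would want one. Bidder 1's MAP payment thus rises from 6 to 10 because her rival likes an unrelated item.

**Proposition 2.** *No PME rule that selects a natural PME whenever one exists is additive. For each $r\ge2$, adding one unrelated item to a market with $r$ items can multiply MAP revenue by at least $r$, even with two gross-substitutes bidders.*

*Proof.* Take $r$ copies of $A$, with $b_1(tA)=10t$ and $b_2(tA)=5$ for $1\le t\le r$. In the second market let $b_2(C)=5r$. As in Example 2, every PME raises 5 in the first market and 0 in the second. In the joint market, $p_A=5$ and $p_C=0$ form a natural PME, and every NWE raises at least $5r$. ∎

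### 4.2. Rules Based on Coalition Values

Call a rule *coalitional* if $s(v)$ depends only on the game $\mathcal C\mapsto w_v(\mathcal C,\mathcal J)$. Pay-as-bid, VCG, and nearest-Vickrey are all coalitional.

**Theorem 1.** *A coalitional rule is additive and core-selecting if and only if $s_i(v)=\mu_i\pi_i(v)$ for constants $\mu_i\ge0$ with $\sum_{i\in\mathcal D}\mu_i\le1$ for every proper subset $\mathcal D$ of $\mathcal I$.*

When $I\ge3$, some $\mu_i$ is at most $1/2$. That bidder pays at least half her bid for an item that only she wants, and nobody can match this payment.

**Corollary 1.** *With three or more bidders, no coalitional PME rule is additive.*

## 5. Generating Additive Cuts

A simple way to reach a PME is to visit the bidders in order, subtracting each one's current VCG surplus from all her bids and truncating at zero. Example 1 shows why this is not additive. Bidder 1 earns 10 on $A$ and 1 on $C$. Subtracting 11 prices her losing bid on $C$ at zero. This weakens the competing offer, bidder 3 on $AB$ with bidder 1 on $C$, that should have made bidder 2 pay. The bid on $C$ should have been discounted only by the surplus earned on $C$.

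We therefore measure a bidder's surplus on every set $Y$ of items, and correct for interaction across the boundary of $Y$. Fix a parameter $\lambda\ge0$ and put
$$\Delta_i(S,Y)=v_i(S\cap Y)+v_i(S\setminus Y)-v_i(S),$$
$$\ell(Y)=\sum_{h\in\mathcal I}\Big[\max_S\Delta_h(S,Y)-\min_S\Delta_h(S,Y)\Big],\qquad \kappa_i(Y)=\max_S\Delta_i(S,Y)+\lambda\,\ell(Y).$$
The first term of $\kappa_i(Y)$ measures how far bidder $i$ regards items inside and outside $Y$ as substitutes. The quantity $\ell(Y)$ vanishes exactly when $Y$ and its complement are unrelated. Both are nonnegative, since $\Delta_i(\emptyset,Y)=0$, and both vanish at $Y=\emptyset$ and $Y=\mathcal J$. Only Theorem 4 needs $\lambda>0$.

**Definition 3 (Local-Discount Prices).** For $i=1,\dots,I$ in turn, let $\phi^{i-1}=(\phi_1,\dots,\phi_{i-1},v_i,\dots,v_I)$ and set
$$\sigma_i(Y)=\max_{T\subseteq Y}\Big[v_i(T)+w^{-i}_{\phi^{i-1}}(\mathcal J\setminus T)\Big]-w^{-i}_{\phi^{i-1}}(\mathcal J), \tag{3}$$
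$$\phi_i(S)=\max_{Y\subseteq\mathcal J}\Big[v_i(S\cap Y)-\sigma_i(Y)-\kappa_i(Y)\Big]. \tag{4}$$
The resulting profile $\phi=\phi^I$ is denoted $\mathrm{LD}(v)$.

In words, $\sigma_i(Y)$ is what bidder $i$ would add to the seller's best current revenue if she could bid only within $Y$.

**Theorem 2.** *For every $\lambda\ge0$:*

*(a) $\mathrm{LD}(v)$ clears $v$ and matches. It is therefore a PME, and its surplus is $s_i=\sigma_i(\mathcal J)$.*

*(b) $\mathrm{LD}(v\oplus v')=\mathrm{LD}(v)\oplus\mathrm{LD}(v')$, so the rule is additive.*

*(c) If every value $v_i(S)$ changes by at most $\epsilon$, then every price $\phi_i(S)$ and every surplus $s_i$ changes by at most $L\epsilon$, where $L=3^I(I+1+3I\lambda)$.*

Parts (b) and (c) together answer our question.

**Corollary 2.** *Suppose every bundle value in $v$ is within $\epsilon$ of the corresponding value in $v^1\oplus\dots\oplus v^r$. Then every LD price and surplus in $v$ is within $L\epsilon$ of the sum of those in the $r$ separate auctions, however large $r$ and the item sets are.*

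In the joint market of Example 1, LD sets $\phi_1(A)=0$ and $\phi_1(C)=\phi_1(AC)=10$, and leaves the other bids unchanged. Both winners pay 10. With $\lambda=0$, these prices also survive the perturbation by $\epsilon$.

## 6. Comparison to VCG and Min-Revenue Core-Selecting Mechanisms

Additivity and price matching would hold without the correction $\kappa_i$. Its role is to keep a bidder's losing bids from inflating the payments of others.

**Example 3.** $\boldsymbol{b_1(A)=10}$; $b_1(B)=5$; $\boldsymbol{b_2(B)=10}$.

Both VCG payments are zero. With $\lambda=0$ we have $\sigma_1(B)=0$ and $\kappa_1(B)=5$. If $\kappa_1$ entered (4) with a weight $\theta\in[0,1)$, then $\phi_1(B)=5(1-\theta)$, and bidder 2 would pay that amount. So a weight of at least one is needed to recover VCG here. The same weight suffices in every gross-substitutes market.

**Theorem 3.** *If all valuations have the gross substitutes property, LD charges the VCG payments, for every $\lambda\ge0$ and every order of the bidders.*

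Call a market *hereditarily stable* if, for every $Z\subseteq\mathcal J$, the VCG surplus of the market restricted to $Z$ is in the core of that restricted market. Gross-substitutes markets have this property. So does every market with only two nonzero valuations, whatever its complementarities.

**Theorem 4.** *If $\lambda\ge I2^I$, LD charges the VCG payments in every hereditarily stable market, for every order of the bidders.*

No larger class closed under withdrawing items is possible. If a core-selecting rule equals VCG throughout such a class, every member is hereditarily stable by definition.

In general, LD favors bidders who come early in the order. Averaging over orders removes this asymmetry, but need not preserve the match. We restore it by treating the averaged prices as bids and repeating.

**Proposition 3.** *Let $v^0=v$, and let $v^{t+1}$ be the average of $\mathrm{LD}(v^t)$ over all orders of the bidders. Then $v^t$ converges to a price system that clears $v$ and matches. The resulting rule is additive, continuous, and symmetric in the bidders, and it charges VCG payments under the hypotheses of Theorem 3 or Theorem 4.*

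In Example 1 this process stops after one step, with payments $(15,5,0)$. This is the point that Day and Lubin select.

A designer may prefer to retain an existing MRC rule where possible. She may also want the revenue comparison $\text{NWE}\ge\text{MAP}$ that Day and Lubin state for their rule. Both goals are compatible with additivity and continuity.

**Theorem 5.** *Let $F$ be a continuous MRC rule, such as nearest-Vickrey. For each item set, fix any open set $U$ of markets containing the decomposable ones. There is a continuous, additive PME rule that equals $F$ outside $U$, equals VCG on hereditarily stable markets, and never raises more revenue than any NWE.*

Unlike Theorem 2, this is only an existence result. It supplies neither a formula nor a Lipschitz bound.

## 7. Computing LD Prices

Suppose now that the bidders submit $K$ XOR bids in total. Bid $k$ of bidder $i$ names a bundle $a^k$ and an amount $b_k=v_i(a^k)$, and $v_i(S)$ is her best bid contained in $S$. Give each bidder an additional empty bid of zero. Exchanging maxima in (4) gives
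$$\phi_i(S)=\max_{k:\,a^k\subseteq S}(b_k-d_k),\qquad d_k=\min_{Y\supseteq a^k}\big[\sigma_i(Y)+\kappa_i(Y)\big], \tag{5}$$
where $k$ ranges over the bids of $i$.

Thus LD only reprices the submitted bundles. Any allocation can be shrunk to submitted bundles without loss of revenue, so the price matches need only bids that were actually made.

Take $\lambda=0$. For bids $l,m$ of bidder $i$, put
$$\gamma_l=b_l+w^{-i}_{\phi^{i-1}}(\mathcal J\setminus a^l)-w^{-i}_{\phi^{i-1}}(\mathcal J),\qquad \eta_{lm}=b_l+b_m-v_i(a^l\cup a^m).$$
Replacing bundles by the best bids they contain shows that
$$\sigma_i(Y)=\max\{\gamma_l: a^l\subseteq Y\},\qquad \kappa_i(Y)=\max\{\eta_{lm}: a^l\subseteq Y,\ a^m\cap Y=\emptyset\}.$$
With $y$ the indicator vector of $Y$, the discount $d_k$ is therefore the value of
$$
\begin{aligned}
\min\quad&\sigma+\kappa\\
\text{s.t.}\quad&\sigma\ge\gamma_l\Big(1-\sum_{j\in a^l}(1-y_j)\Big)&&\forall\, l\text{ with }\gamma_l>0\\
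&\kappa\ge\eta_{lm}\Big(1-\sum_{j\in a^l}(1-y_j)-\sum_{j\in a^m}y_j\Big)&&\forall\, l,m\text{ with }\eta_{lm}>0\\
&y_j=1&&\forall\, j\in a^k\\
&y\in\{0,1\}^{\mathcal J},\quad\sigma,\kappa\ge0 .
\end{aligned}
$$

**Proposition 4.** *For $\lambda=0$, LD prices can be computed by solving $K+I$ winner determination problems on submitted bundles and $K$ mixed-integer programs of polynomial size. For integer bids, the result is a single integer cut priced at one.*

The count follows from the formulas above, and integrality from the fact that (3) and (4) use only sums, differences, and maxima.

## 8. Conclusions and Future Directions

The unrelated-goods problem can be solved within the core, and price matching can be kept while doing so. The results compare with existing payment rules as follows.

1. Additivity is incompatible with bidder-optimality and with minimal artificiality. With three or more bidders, it also rules out PME rules based on coalition values alone.
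2. LD is an additive PME rule whose sensitivity to bids is bounded independently of the number of items.
3. LD equals VCG under gross substitutes, and on all hereditarily stable markets when $\lambda\ge I2^I$.

Three questions remain open. We do not know whether an additive PME rule can have a Lipschitz constant polynomial in the number of bidders. LD places the whole price on artificial items, and it would be useful to move as much as additivity allows onto natural ones. Finally, we have taken bids as given, so equilibrium bidding under LD in markets with complements remains to be studied.

## References

Abhishek V, Hajek B (2012) On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131.

Ausubel LM, Milgrom PR (2002) Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1).

Beck M (2013) *Essays on Core-Selecting Auctions*. PhD thesis, Stanford University.

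Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Bikhchandani S, Ostroy JM (2002) The package assignment model. *Journal of Economic Theory* 107(2):377–406.

Bloch F, de Clippel G (2010) Cores of combined games. *Journal of Economic Theory* 145(6):2424–2434.

Bünz B, Lubin B, Seuken S (2022) Designing core-selecting payment rules: A computational search approach. *Information Systems Research* 33(4).

Bünz B, Seuken S, Lubin B (2015) A faster core constraint generation algorithm for combinatorial auctions. *Proceedings of AAAI*.

Cheng H, Kong S, Deng Y, Liu C, Wu X, An B, Wang C (2023) Exploring leximin principle for fair core-selecting combinatorial auctions: Payment rule design and implementation. arXiv:2312.06443.

Day RW, Cramton P (2012) Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603.

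Day R, Lubin B (2025) Pricing valid cuts for price-match equilibria. arXiv:2502.15893.

Day RW, Raghavan S (2007) Fair payments for efficient allocations in public sector combinatorial auctions. *Management Science* 53(9):1389–1406.

Erdil A, Klemperer P (2010) A new payment rule for core-selecting package auctions. *Journal of the European Economic Association* 8(2–3):537–547.

Gul F, Stacchetti E (1999) Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87(1):95–124.

Hartline J, Immorlica N, Khani MR, Lucier B, Niazadeh R (2016) Fast core pricing for rich advertising auctions. arXiv:1610.03564.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Lahaie S, Lubin B (2025) Iterative Vickrey auctions via linear programming. arXiv:2507.03252.

Lehmann B, Lehmann D, Nisan N (2006) Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55(2):270–296.

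McShane EJ (1934) Extension of range of functions. *Bulletin of the American Mathematical Society* 40(12):837–842.

Michael E (1956) Continuous selections. I. *Annals of Mathematics* 63(2):361–382.

Murota K (2003) *Discrete Convex Analysis*. SIAM.

Tijs S, Brânzei R (2002) Additive stable solutions on perfect cones of cooperative games. *International Journal of Game Theory* 31(3):469–474.

## Appendix A: Proofs of Theorems

### A.1. Proof of Theorem 1

Rules of the stated form are additive because $\pi$ is. For a nonempty proper subset $\mathcal D$,
$$\sum_{i\in\mathcal D}\mu_i\pi_i\le\max_{i\in\mathcal D}\pi_i\le w_v-w_v(\mathcal I\setminus\mathcal D,\mathcal J).$$
For $\mathcal D=\mathcal I$, (1) follows from $\mu_i\le1$ and $\pi_i\le v_i(S_i^*)$.

For the converse, let $\Gamma$ be the set of games that arise from markets. Games add under $\oplus$, so an additive coalitional rule is an additive map $s$ on $\Gamma$. Let $e$ be the game worth one on every nonempty coalition.

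*Claim: if $g$ is monotone, $g(\emptyset)=0$, and $H\ge(I-1)g(\mathcal I)$, then $g+He\in\Gamma$.*

For each nonempty $\mathcal C$, give each of its members a bid of amount $(H+g(\mathcal C))/|\mathcal C|$. For each pair of bids attached to different coalitions, create an item that lies in exactly those two bundles. Bids are then compatible precisely when they are attached to the same coalition. A nonempty coalition $\mathcal C'$ is therefore worth
$$\max_{\mathcal C\ne\emptyset}\ \frac{|\mathcal C\cap\mathcal C'|}{|\mathcal C|}\big(H+g(\mathcal C)\big).$$
Terms with $\mathcal C\not\subseteq\mathcal C'$ are at most $(1-1/I)(H+g(\mathcal I))\le H$. The largest of the others is $H+g(\mathcal C')$. This proves the claim.

Fix $i$, and take $g,g'\in\Gamma$ with $\pi_i(g)=\pi_i(g')$. Define $z(\mathcal C)=|\mathcal C|$, except that $z(\mathcal I\setminus i)=I$. Adding a bidder raises $z$ by at least one, except in the step from $\mathcal I\setminus i$ to $\mathcal I$, where neither $z$ nor $g-g'$ changes. So $Mz+g-g'$ is monotone for large $M$. By the claim, for large $H$ both
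$$y=Mz+He\qquad\text{and}\qquad y'=Mz+g-g'+He$$
lie in $\Gamma$. Since $\pi_i(y)=\pi_i(y')=0$, the core forces $s_i(y)=s_i(y')=0$. Since $g+y=g'+y'$, additivity gives $s_i(g)=s_i(g')$.

Thus $s_i$ is a function of $\pi_i$ alone. This function is additive and nonnegative on $\mathbb R_{\ge0}$, so it is multiplication by some $\mu_i\ge0$.

Finally, let $\mathcal D$ be a nonempty proper subset. Let $g$ be one on coalitions containing $\mathcal D$ and zero otherwise. In $g+He$, each member of $\mathcal D$ has $\pi_i=1$, and the right side of (1) is one. Hence $\sum_{i\in\mathcal D}\mu_i\le1$. ∎

### A.2. Proof of Theorem 2

(a) Put $\delta_i=\sigma_i(\mathcal J)=\pi_i(\phi^{i-1})$. From (3), $\sigma_i\ge0$ and $\sigma_i(\emptyset)=0$. Every term in (4) is monotone in $S$ and at most $v_i(S)$. The terms for $Y=\emptyset$ and $Y=\mathcal J$ are $0$ and $v_i(S)-\delta_i$. So $\phi_i$ is monotone and
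$$\max\{0,v_i-\delta_i\}\le\phi_i\le v_i. \tag{6}$$

Abbreviate $w^{-i}_{\phi^{i-1}}$ to $W$. Taking $T=S\cap Y$ in (3) gives
$$v_i(S\cap Y)-\sigma_i(Y)\le W(\mathcal J)-W(\mathcal J\setminus(S\cap Y))\le W(\mathcal J)-W(\mathcal J\setminus S).$$
Hence $\phi_i(S)+W(\mathcal J\setminus S)\le W(\mathcal J)$ for all $S$, and therefore
$$w_{\phi^i}=w^{-i}_{\phi^i}(\mathcal J)=w_{\phi^{i-1}}-\delta_i. \tag{7}$$

Summing over $i$ gives $w_\phi=w_v-\sum_i\delta_i$. By (6), $s_i\le\delta_i$. Then (2) forces $s_i=\delta_i$ for all $i$, so $\phi$ clears $v$.

Each later step $h>i$ lowers the revenue of any allocation by at most $\delta_h$, again by (6). With (7), this gives
$$w_\phi^{-i}(\mathcal J)\ge w_{\phi^i}-\sum_{h>i}\delta_h=w_\phi,$$
so $\phi$ matches.

(b) Say that a function of item sets *separates* if, in the joint market, it is the sum of the corresponding functions of the two markets, each evaluated on its own items. Sums and differences of such functions separate. So do their maxima and minima over all subsets of a given set, because the two parts of the subset can be chosen independently.

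The functions $v_i$ and $\Delta_i$ separate, hence so do $\ell$ and $\kappa_i$. If the profile $\phi^{i-1}$ separates, then so does $w^{-i}_{\phi^{i-1}}$, since the two item sets can be allocated independently. Then $\sigma_i$ and $\phi_i$ separate by (3) and (4). Induction on $i$ proves (b).

(c) Let $e_i$ be the largest change in any value of $\phi_i$, and put $E_i=\sum_{h\le i}e_h+(I-i)\epsilon$.

At step $i$, each value of $w^{-i}_{\phi^{i-1}}$ changes by at most $E_{i-1}-\epsilon$. So $\sigma_i$ changes by at most $2E_{i-1}-\epsilon$. Each $\Delta_h$ changes by at most $3\epsilon$, so $\kappa_i$ changes by at most $(3+6I\lambda)\epsilon$. From (4),
$$e_i\le2E_{i-1}+(3+6I\lambda)\epsilon.$$

Put $\beta=(1+3I\lambda)\epsilon$. Since $E_i=E_{i-1}-\epsilon+e_i$, we obtain $E_i+\beta\le3(E_{i-1}+\beta)$. As $E_0=I\epsilon$, it follows that $E_I+\beta\le L\epsilon$. Prices change by at most $E_I$, and surpluses by at most $E_I+\epsilon\le L\epsilon$. ∎

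### A.3. A Sufficient Condition for VCG Payments

Theorems 3 and 4 both follow from the next lemma. Their hypotheses are symmetric in the bidders, so it is enough to treat the order $1,\dots,I$. Write $\pi_i=\pi_i(v)$, and let
$$c_i(Y)=w_v-\max_{T\subseteq Y}\big[v_i(T)+w_v^{-i}(\mathcal J\setminus T)\big]$$
be the welfare lost by confining bidder $i$ alone to $Y$. Note that $c_i(\emptyset)=\pi_i$ and $c_i(\mathcal J)=0$.

**Lemma 1.** *LD charges the VCG payments provided that, for all disjoint bundles $S_1,\dots,S_I$ and all sets $Y_i\supseteq S_i$,*
$$\sum_iv_i(S_i)-w_v+\sum_ic_i(Y_i)\le\sum_i\kappa_i(Y_i). \tag{8}$$

*Proof.* Define
$$\tau_i(S)=\max_Y\big[v_i(S\cap Y)-\pi_i+c_i(Y)-\kappa_i(Y)\big].$$
Taking $Y=\emptyset$ and $Y=\mathcal J$ shows that $\tau_i\ge\max\{0,v_i-\pi_i\}$. For any allocation $(S_i)$, apply (8) to the bundles $S_i\cap Y_i$, where $Y_i$ attains $\tau_i(S_i)$. This gives
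$$\sum_i\tau_i(S_i)\le w_v-\sum_i\pi_i. \tag{9}$$

We show by induction that $\delta_i=\pi_i$ and $\phi_i\le\tau_i$. Assume both for all $h<i$, and put $P=\sum_{h<i}\pi_h$.

Use $\phi_h\le\tau_h$ for $h<i$, $\tau_i(\emptyset)\ge0$, and $v_h\le\tau_h+\pi_h$ for $h>i$. Then (9) yields
$$w^{-i}_{\phi^{i-1}}(\mathcal J)\le w_v-\pi_i-P=w_v^{-i}(\mathcal J)-P.$$
In the other direction, (6) gives $w^{-i}_{\phi^{i-1}}(Z)\ge w_v^{-i}(Z)-P$ for every $Z$. So equality holds at $Z=\mathcal J$.

Substituting into (3) gives $\sigma_i(Y)\ge\pi_i-c_i(Y)$, and hence $\phi_i\le\tau_i$. By (7), $w_{\phi^{i-1}}=w_v-P$. Therefore $\delta_i=(w_v-P)-(w_v^{-i}(\mathcal J)-P)=\pi_i$. ∎

### A.4. Proof of Theorem 3

We use three standard facts (Gul and Stacchetti 1999, Murota 2003, Lehmann et al. 2006).

- Gross-substitutes valuations are submodular, and hence subadditive.
- If $v_i$ has the gross substitutes property and $A\cap Y=\emptyset$, then so does $T\mapsto v_i((T\cap Y)\cup A)-v_i(A)$.
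- For a profile $u$ of gross-substitutes valuations, $Z\mapsto w_u(\mathcal I,Z)$ is submodular.

Fix $S_i$ and $Y_i$ as in Lemma 1, and an efficient allocation $(S_i^*)$. The sets $A_i=S_i^*\setminus Y_i$ are pairwise disjoint. Let $Q=\mathcal J\setminus\bigcup_iA_i$, and define
$$G(Z)=\max\Big\{\sum_hv_h(T_h\cup A_h):\ T_h\subseteq Z\cap Y_h\text{ pairwise disjoint}\Big\}.$$
One may think of bidder $h$ as holding a private duplicate of $A_h$. By the second and third facts, $G$ is submodular. Hence
$$G(\mathcal J)-G(Q)\le\sum_i\big[G(Q\cup A_i)-G(Q)\big]. \tag{10}$$
We evaluate or bound each term.

First, $G(Q)=w_v$. When all $T_h\subseteq Q$, the bundles $T_h\cup A_h$ form a feasible allocation. The choice $T_h=S_h^*\cap Y_h$ gives the efficient one.

Second, let $(T_h)$ attain $G(Q\cup A_i)$. Give $T_i$ to bidder $i$ and $T_h\cup A_h$ to each $h\ne i$. This allocation is feasible and confines $i$ to $Y_i$, so it is worth at most $w_v-c_i(Y_i)$. By subadditivity, $v_i(T_i\cup A_i)\le v_i(T_i)+v_i(A_i)$. Therefore
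$$G(Q\cup A_i)-G(Q)\le v_i(A_i)-c_i(Y_i).$$

Third, take $T_i=S_i$. Since $S_i\subseteq Y_i$ and $A_i\cap Y_i=\emptyset$, the definition of $\kappa_i$ gives
$$G(\mathcal J)\ge\sum_iv_i(S_i\cup A_i)\ge\sum_i\big[v_i(S_i)+v_i(A_i)-\kappa_i(Y_i)\big].$$

Substitute these into (10). The terms $v_i(A_i)$ cancel, leaving (8). ∎

### A.5. Proof of Theorem 4

Fix $S_i$ and $Y_i$ as in Lemma 1. For $\mathcal C\subseteq\mathcal I$, let $Z_{\mathcal C}$ be the set of items that lie in $Y_i$ exactly for $i\in\mathcal C$. These cells partition $\mathcal J$. Let $\hat v_i(S)=\sum_{\mathcal C}v_i(S\cap Z_{\mathcal C})$, so that $\hat v$ treats the cells as unrelated markets.

Consider the left side of (8) computed for $\hat v$. Only bidders in $\mathcal C$ have bundles $S_i$ that meet $Z_{\mathcal C}$. Confining $i$ to $Y_i$ removes her from exactly the cells with $i\notin\mathcal C$. The left side is therefore at most
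$$\sum_{\mathcal C}\Big[w_v(\mathcal C,Z_{\mathcal C})-w_v(\mathcal I,Z_{\mathcal C})+\sum_{i\notin\mathcal C}\big(w_v(\mathcal I,Z_{\mathcal C})-w_v^{-i}(Z_{\mathcal C})\big)\Big].$$
Each bracket is nonpositive, by (1) for the VCG surplus on $Z_{\mathcal C}$ with $\mathcal D=\mathcal I\setminus\mathcal C$.

It remains to compare $\hat v$ with $v$. A bundle can be divided into cells by splitting it successively along $Y_1,\dots,Y_I$. This takes at most $2^{I-1}$ splits along each $Y_i$, and each such split changes bidder $h$'s total value by at most $\max_S|\Delta_h(S,Y_i)|$. So the welfare of any allocation differs between $v$ and $\hat v$ by at most
$$E=2^{I-1}\sum_i\ell(Y_i).$$

The left side of (8) equals
$$\sum_iv_i(S_i)+(I-1)w_v-\sum_i\big(w_v-c_i(Y_i)\big).$$
The first term is the welfare of a fixed allocation. Each of $w_v$ and $w_v-c_i(Y_i)$ is the maximum welfare over a fixed set of allocations. Passing from $\hat v$ to $v$ therefore raises the expression by at most $2IE$. Finally,
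$$2IE=I2^I\sum_i\ell(Y_i)\le\sum_i\kappa_i(Y_i),$$
which proves (8). ∎

### A.6. Proof of Proposition 3

We first record four facts, which are also used in A.7.

(i) *The price systems that clear $v$ form a compact convex set, on which surplus is affine.* The right side of (2) is continuous and convex in $\phi$, and on this set $s_i=v_i(S_i^*)-\phi_i(S_i^*)$.

(ii) *If $\phi$ clears $v$ and $\psi$ clears $\phi$, then $\psi$ clears $v$.* This follows from $\max(v_i-\psi_i)\le\max(v_i-\phi_i)+\max(\phi_i-\psi_i)$.

(iii) *If $\phi$ clears $v$, then $\pi_i(\phi)\le\pi_i(v)-s_i$.* Indeed, $w_\phi=w_v-\sum_hs_h$ and $w_\phi^{-i}(\mathcal J)\ge w_v^{-i}(\mathcal J)-\sum_{h\ne i}s_h$.

(iv) *If $\pi(v)=0$, then $\mathrm{LD}(v)=v$.* By (6) and induction, every $\delta_i$ is zero.

By (i) and (ii), each $v^{t+1}$ clears both $v^t$ and $v$. Bidder $i$ comes first in a fraction $1/I$ of the orders, and then receives the surplus $\pi_i(v^t)$. By (i) and (iii),
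$$\pi_i(v^{t+1})\le(1-1/I)\,\pi_i(v^t).$$
Since no core surplus exceeds the VCG surplus,
$$0\le v_i^t-v_i^{t+1}\le\pi_i(v^t)\le(1-1/I)^tw_v.$$

The sequence therefore converges uniformly on bounded sets of markets, and its limit clears $v$ and matches. Each map $v\mapsto v^t$ is symmetric in the bidders, and is additive and continuous by Theorem 2. The limit inherits these properties.

Under the hypotheses of Theorem 3 or 4, $v^1$ leaves the surplus $\pi(v)$. Then $\pi(v^1)=0$ by (iii), and the sequence is constant from there on by (iv). ∎

### A.7. Proof of Theorem 5

We use two classical results.

- *Hoffman (1952).* The distance from a point to a nonempty polyhedron $\{x:Ax\le b\}$ is at most the point's largest constraint violation, times a constant depending only on $A$.
- *Michael (1956).* Consider a lower semicontinuous correspondence from a metric space to nonempty closed convex subsets of $\mathbb R^d$. Every continuous selection defined on a closed subset extends to a continuous selection on the whole space.

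*A revenue cap.* Let $R(v)$ be the smallest of three amounts: $w_v$; the least NWE revenue, if an NWE exists; and the VCG revenue, if $v$ is hereditarily stable. Each is the revenue of a core outcome, so $R(v)$ is at least the MRC revenue $R_0(v)$.

A limit of NWEs is an NWE, and hereditary stability is a closed condition. Hence $R$ is lower semicontinuous.

Also, $R(v\oplus v')\ge R(v)+R(v')$. This is because an NWE of a joint market restricts to NWEs of its parts, hereditary stability passes to the parts, and welfare and VCG revenue are additive.

*The correspondence.* Let $\mathcal E(v)$ be the set of price systems that clear $v$ and have $w_\phi\le R(v)$. It is compact and convex. It contains the system $\phi^F_i=\max\{0,v_i-F_i(v)\}$, which by (1) clears $v$ with revenue $R_0(v)$. This system also matches. Otherwise, applying LD to it with an unmatched bidder first would give, by (ii), a core outcome with lower revenue.

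To see that $\mathcal E$ is lower semicontinuous, let $v^n\to v$ and $\phi\in\mathcal E(v)$. Put
$$t_n=\max\big\{R_0(v^n),\ \min\{R(v^n),R(v)\}\big\}.$$
Then $t_n\le R(v^n)$. Also $t_n\to R(v)$, because $R_0$ is continuous and $R$ is lower semicontinuous.

A price system clears $v$ with revenue at most $t$ exactly when, for some $s$,
$$\phi_i(S)+s_i\ge v_i(S),\qquad\sum_i\phi_i(S_i)+\sum_is_i\le w_v,\qquad\sum_i\phi_i(S_i)\le t$$
for all bidders, bundles, and allocations. Together with monotonicity and $0\le\phi\le v$, this is a linear system whose matrix is fixed and whose right side is continuous in $(v,t)$. It is feasible at each $(v^n,t_n)$. Hoffman's bound therefore gives $\phi^n\in\mathcal E(v^n)$ with $\phi^n\to\phi$.

*Induction on the number of items.* We construct a continuous selection from $\mathcal E$ whose price systems match and are additive under $\oplus$. The empty item set is trivial. Suppose the construction is complete for all smaller item sets.

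For a decomposable market on $\mathcal J$, prescribe the sum of the price systems of its two parts. The result does not depend on the split chosen, since any two splits have a common refinement and the selection is additive on smaller sets. It matches, and it lies in $\mathcal E(v)$ by the inequality for $R$. It is continuous on the decomposable markets, which form a finite union of closed sets.

On the complement of $U$, which is closed and contains no decomposable market, prescribe $\phi^F$.

Michael's theorem extends these prescriptions to a continuous selection $\psi(v)\in\mathcal E(v)$. Assign to $v$ the price system $\mathrm{LD}(\psi(v))$. By Theorem 2 and (ii), it is continuous in $v$, clears $v$, and matches. It respects the cap, since LD only lowers prices. By (iv), it leaves the prescribed systems unchanged. This completes the induction.

The resulting rule is additive and equals $F$ outside $U$, and the cap gives the NWE comparison. On a hereditarily stable market, its surplus satisfies $s\le\pi$ while its revenue is at most the VCG revenue. Hence $s=\pi$. ∎
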